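# The Regret Exponents of Bandits with Non-monotonic Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with non-monotonic knapsacks, pulling an arm earns a reward and moves the budget of each resource up or down. Kumar and Kleinberg proved that, with known distributions, non-degenerate instances have constant regret against a linear programming (LP) relaxation, and they gave a degenerate instance with regret $\Theta(\sqrt T)$. We determine all polynomial rates in between. For $\alpha\ge0$, some fixed instance has optimal regret $\Theta(T^\alpha)$ if and only if
$$\alpha\in[0,\tfrac15]\cup\{\tfrac14,\tfrac13,\tfrac12\}.$$
Each of these exponents, rational or not, is attained with at most seven arms, at most six resources, and drifts in $\{-1,0,1\}$. The exclusion of all other exponents holds for any number of arms and resources and any bounded outcome distributions. Our upper and lower bounds match up to constant factors.

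## 1 Introduction

Bandits with knapsacks (BwK) [2] models sequential decisions that consume limited resources. Kumar and Kleinberg [10] let the arms replenish resources as well, so that a system can run for a long time on a constant initial budget. They show that a policy that knows the distributions can stay within a constant of the LP relaxation, provided the LP satisfies a uniqueness assumption and four separation assumptions. They also show that a zero-drift arm can force regret $\Theta(\sqrt T)$. This leaves open what replaces their constant bound on a general instance. With finitely many arms and outcomes, one might expect every instance to have either nearly constant regret or regret of order $\sqrt T$.

**Contributions.** We show that the possible exponents consist of three isolated values and an interval. Let $R_T^*$ be the smallest regret achievable on an instance that does not depend on the horizon $T$.

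**Theorem 1.1.** *Let $\alpha\geq 0$. There is an instance with $R_T^*=\Theta(T^\alpha)$ if and only if $\alpha\in[0,\frac15]\cup\{\frac14,\frac13,\frac12\}$.*

Section 3 constructs the instances. They have a waste product whose disposal cost is concave, so it pays to gamble with the waste before disposing of it. The chance of losing the gamble follows a power law whose exponent is the bias of one coin. Changing this bias moves the regret exponent continuously.

Section 4 shows that every instance has regret $\Theta(T^{1/2})$, $\Theta(T^{1/3})$, $\Theta(T^{1/4})$ or $O(T^{1/5})$. An explicit test on means and covariances decides which case holds. Our lower bounds hold for policies that know the distributions, so they also hold for all learning algorithms.

**Related Work.** Logarithmic regret for BwK under non-degeneracy is due to [8, 11], and worst-case guarantees with replenishment appear in [3]. Neighboring finite models show the same contrast as [10], with constant or logarithmic regret under non-degeneracy and $\sqrt T$ lower bounds on degenerate instances [5, 6, 7]. Intermediate exponents are known for online allocation against a hindsight benchmark [4, 13]. There the exponent is inherited from the thinness of a continuous distribution near an acceptance threshold. Our distributions have at most two atoms.

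The closest work in technique concerns probabilistic vector addition systems. Extending Zuleger [14], Ajdarów [1] shows that a strongly connected system with initial counters $n$ can typically be kept alive either for $n^{k\pm\varepsilon}$ steps, with $k$ an integer, or for superpolynomially many steps. Section 4 uses the same level-by-level scheme, including the idea that noise must lie in a subspace where it can be corrected often enough. That theory suggests regret exponents of the form $1/k$. However, regret also charges for the expected leftover budget. We show that the suggested answer is right down to $1/5$ and wrong below it.

Our gamble was suggested by obliquely reflected Brownian motion in a wedge, whose hitting exponents vary continuously with the reflection angles [12].

## 2 Preliminaries

### 2.1 Model

We use the model of [10]. There are finitely many arms and $m$ resources, each with initial budget $B\ge0$. Pulling arm $x$ in round $t$ produces a fresh sample of a reward in $[0,1]$ and a drift $d_t\in[-1,1]^m$, with means $r_x$ and $\mu_x$. The budget vector becomes $B_t=B_{t-1}+d_t$.

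Arm $0$ is the *null arm*. Its reward is zero, its drift is nonnegative, and every coordinate of $\mu_0$ is positive. It must be pulled whenever some budget is below $1$, so budgets are never negative.

Let $N_x(t)$ count the pulls of $x$ through round $t$, and let $N_x$ be the final count. Let $U_b(T)$ be the optimal expected reward over $T$ rounds when every budget starts at $b$.

### 2.2 Linear Programming Relaxation

Let $\mathsf{OPT}(y)$ be the maximum of $\sum_xp_xr_x$ over probability vectors $p$ with $\sum_xp_x\mu_x\ge-y\mathbf 1$. The optimal regret is
$$R_T^*=T\cdot\mathsf{OPT}(B/T)-U_B(T).$$
Put $v=\mathsf{OPT}(0)$ and $\ell(T)=vT-U_0(T)$. By duality there is $\lambda\in\mathbb R_+^m$ such that $\Delta_x=v-r_x-\lambda\cdot\mu_x\ge0$ for every arm.

An *episode* is a policy together with a stopping time $\tau\le T$. Its *loss* is $v\,\mathbb E\tau$ minus its expected reward. By optional stopping,
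$$\text{loss}=\sum_x\Delta_x\,\mathbb E N_x(\tau)+\lambda\cdot\mathbb E[B_\tau-B_0].\tag{1}$$

**Lemma 2.1.** *We have $R_T^*=\ell(T)+O(1)$. Moreover, let $0<\alpha\le1$. Suppose that for all large $T$ there is an episode with initial budget $O(T^\alpha)$, loss $O(T^\alpha)$ and $\mathbb E\tau=\Omega(T)$. Then $R_T^*=O(T^\alpha)$.*

### 2.3 Assumptions and Notation

We assume only that the instance, including $B$, is fixed as $T\to\infty$. The constants $c,C>0$ and all implied constants may depend on the instance.

Along a sequence of horizons and policies, $Y=o_P(z)$ means that $Y/z\to0$ in probability. We write $\mathbb E_{t-1}$ for expectation given the past and the arm chosen in round $t$. Our lower bounds use the following limit on how much noise a confined process can absorb.

**Lemma 2.2.** *Let $(Y_t)_{t\le T}$ be adapted, with $Y_0=0$ and increments bounded by a constant. Put*
$$G=\sum_t|\mathbb E_{t-1}[Y_t-Y_{t-1}]|,\qquad Q=\sum_t\mathbb E_{t-1}[(Y_t-Y_{t-1})^2].$$
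*Suppose $G=o_P(z)$, where $z\to\infty$.*

1. *If $\max_t|Y_t|=o_P(w)$, where $z\ge w\to\infty$, then $Q=o_P(wz)$.*
2. *If $Y_t\ge0$ for all $t$, then $Q=o_P(z^2)$.*

Both lemmas are proved in Appendix A.

## 3 Instances with a Continuum of Regret Exponents

**Theorem 3.1.** *For every $\alpha\in[0,\frac15]\cup\{\frac14,\frac13,\frac12\}$ there is an instance with $R_T^*=\Theta(T^\alpha)$. It has $B=0$, at most seven arms, at most six resources, deterministic rewards, and drifts in $\{-1,0,1\}$.*

We give the instances and three lemmas that imply the theorem. The lemmas are proved in Appendix B.

### 3.1 The Instances

Fix $\gamma\in(\frac12,1)$ and $\kappa\in\{0,1,2\}$. Put $I=\mathbb 1[\kappa=1]$ and $J=\mathbb 1[\kappa\neq2]$. In the table, $\xi$ is a uniform sign and $\zeta$ is Bernoulli with mean $\gamma$.

| arm | reward | 1: waste | 2: scrap | 3: catalyst | 4: fuel | 5: left depot | 6: right depot |
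|---|---|---|---|---|---|---|---|
| null | $0$ | $1$ | $1$ | $1$ | $1$ | $1$ | $1$ |
| work | $1/2$ | $0$ | $0$ | $0$ | $0$ | $\xi$ | $-\xi$ |
| left | $1/2$ | $0$ | $0$ | $0$ | $\xi$ | $1$ | $-J$ |
| right | $1/2$ | $0$ | $0$ | $0$ | $\xi$ | $-J$ | $1$ |
| make | $(1+\gamma)/4$ | $1-\zeta$ | $\zeta$ | $0$ | $1$ | $I$ | $I$ |
| swap | $1/2$ | $\xi$ | $-\xi$ | $0$ | $0$ | $0$ | $0$ |
| burn | $3/4$ | $-1$ | $0$ | $\xi$ | $0$ | $0$ | $0$ |

This is the *main* version. In the *direct* version, make instead has reward $1/2$ and drift $(0,0,\xi,1,I,I)$. In the *bare* version, make is deleted.

In all versions, every non-null arm satisfies $r_x+\mu_{x,1}/4=1/2$, and work alone is feasible for the LP. Hence $v=1/2$, and we may take $\lambda=e_1/4$. Then $\Delta_0=1/4$, all other $\Delta_x$ vanish, and (1) becomes
$$\text{loss}=\tfrac14\,\mathbb E[N_0(\tau)+B_{\tau,1}-B_{0,1}].\tag{2}$$

The scales come from the following informal picture. If the depots hold $W$ units, then $T$ pulls of work require about $T/W$ pulls of left and right. These require about $A=\sqrt{T/W}$ units of fuel, and producing the fuel costs regret $\rho$.

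Formally, define $\rho,A,W$ by
$$WA^2=T,\qquad W=\rho,\ A,\ A^2\quad\text{for }\kappa=0,\ 1,\ 2\text{ respectively},$$
together with the relation in the table below. Solving gives $\rho=T^\alpha$ for the listed $\alpha$.

| version | relation | $\kappa=0$ | $\kappa=1$ | $\kappa=2$ |
|---|---|---|---|---|
| main | $\rho=A^\gamma T^{1/4-\gamma/2}$ | $\frac1{4+2\gamma}$ | $\frac14-\frac\gamma6$ | $\frac{1-\gamma}4$ |
| direct | $\rho=\sqrt A$ | $\frac15$ | $\frac16$ | $\frac18$ |
| bare | $\rho=A$ | $\frac13$ | $\frac13$ | $\frac14$ |

In every case $\rho\le A=o(\sqrt T)$ and $\rho\le W\le A^2$.

### 3.2 Policy and Upper Bound

Burning $a$ units of waste causes about $\sqrt a$ null pulls, because it makes the catalyst perform a random walk. The policy therefore first tries to turn all its waste into scrap by swapping. Whenever the scrap runs out, it pulls make in order to keep playing. Put $L=\lceil\sqrt T\rceil$.

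> **Algorithm 1: `WorkThenGamble`** (one episode)
>
> Start with every budget at $\lceil\rho\rceil+1$. Pull null whenever forced. In the bare version, use null in place of make.
>
> 1. For $\lfloor T/8\rfloor$ rounds, apply the first rule that fits.
>    - Pull make if it has been pulled fewer than $\lceil A\rceil$ times or the fuel equals $1$.
>    - Pull left if the left depot equals $1$.
>    - Pull right if the right depot equals $1$.
>    - Pull work.
> 2. *(Main version only.)* Write $a=B_{t,1}-1$ and $s=B_{t,1}+B_{t,2}-2$. Skip this phase if $s>L$. Otherwise, while $0<a<L$ and for at most $\lfloor T/8\rfloor$ rounds, pull make if $a=s$ and swap if $a<s$.
> 3. *(Main version only.)* Let $a_*$ be the current value of $a$. Pull burn $a_*$ times.

**Lemma 3.1.** *For large $T$, Algorithm 1 lasts between $\lfloor T/8\rfloor$ and $T$ rounds and has loss $O(\rho)$.*

The analysis uses the potential $a\,g(s)$, where
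$$g(s)=\prod_{i=1}^{s-1}\frac{i}{i+1-\gamma}=\Theta(s^{\gamma-1}).$$
The function $g$ is decreasing and $g(1)=1$. Swap preserves the potential in expectation, and make changes it in expectation by
$$(a+1-\gamma)g(s+1)-a\,g(s)=(1-\gamma)\,g(s)\,\frac{s-a}{s+1-\gamma}.\tag{3}$$
So the potential is a martingale in phase 2. The gamble is lost with probability $O((A/L)^\gamma)$, and losing it costs $O(\sqrt L)$. The product is $O(\rho)$.

### 3.3 Lower Bound

No policy can obtain fuel more cheaply, however it interleaves making, swapping and burning.

**Lemma 3.2.** *In the main version, take any policy started from zero budget, and put $\Lambda=\mathbb E[N_0+B_{T,1}]$. For every integer $1\le n\le L/4$,*
$$\Pr[N_{\rm make}\ge n]\le C\Lambda L^{\gamma-1/2}n^{-\gamma}.$$

The proof counts burned waste as scrap and shifts $s$ by $n$. By (3), each pull of make then raises the potential by a definite amount. A second potential shows that $T$ rounds are too few to profit from gambles larger than $L$.

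**Lemma 3.3.** *In every version, $\ell(T)=\Omega(\rho)$.*

If the regret were $o(\rho)$, only $o_P(A)$ units of fuel would be produced. Lemma 2.2 would then limit every arm to $o_P(T)$ pulls.

**Proof of Theorem 3.1.** Lemmas 2.1, 3.1 and 3.3 give $R_T^*=\Theta(T^\alpha)$ for every entry of the second table. As $\gamma$ varies, the main version covers $(\frac16,\frac15)$, $(\frac1{12},\frac16)$ and $(0,\frac18)$. The other versions supply $\frac16,\frac15,\frac14,\frac13$.

For the two remaining exponents, take one resource, a null arm with drift $1$, and one other arm with reward $1$. If that arm has drift $0$, then $R_T^*=1$. If it has drift $\xi$, then $R_T^*=\Theta(\sqrt T)$, as shown in [10] and also implied by Theorem 4.1. ∎

## 4 Isolated Regret Exponents Above One Fifth

We now consider an arbitrary instance. The lemmas in this section are proved in Appendix C.

### 4.1 Additional Notation and Preliminaries

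A *move* is an arm or a *discard* $\partial_j$ of one unit of resource $j$. A discard has deterministic drift $-e_j$ and $\Delta_{\partial_j}=\lambda_j$. It is a bookkeeping operation and takes no time. Let $S_x$ be the range of the covariance matrix of the drift of move $x$.

For a set $Z$ of moves, let $\operatorname{core}(Z)$ be the union of the supports of all nonnegative solutions of $\sum_{x\in Z}n_x\mu_x=0$. We define sets of moves $X_1\supseteq X_2\supseteq\cdots$, together with subspaces
$$V_i=\operatorname{span}\{\mu_x:x\in X_i\},\qquad H_i=\operatorname{span}(V_i\cap\mathbb R_+^m).$$
Let $X_1$ contain all moves. Let $X_{i+1}=\operatorname{core}(Z_i)$, where $Z_1=\{x:\Delta_x=0\}$ and, for $i\geq2$,
$$Z_i=\{x\in X_i:\ S_x\subseteq V_{z+1}+H_{w+1}\text{ for all integers }z\ge w\ge1\text{ with }z+w=i\}.$$

Informally, regret $\rho$ pays for $\rho^i$ uses of the moves in $X_i$, and for a buffer of width $\rho^i$ in the directions of $H_i$. With $\rho^z$ corrections, a buffer of width $\rho^w$ absorbs $\rho^{z+w}$ noisy steps.

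An optimal solution for $\mathsf{OPT}(0)$, with its slacks treated as discards, shows that $X_2\ne\emptyset$.

### 4.2 Classification and Regret Analysis

**Theorem 4.1.** *Let $q\in\{2,3,4,5\}$ be largest with $X_q\ne\emptyset$. If $q\le4$, then $R_T^*=\Theta(T^{1/q})$. If $q=5$, then $R_T^*=O(T^{1/5})$.*

Theorems 3.1 and 4.1 together prove Theorem 1.1. Theorem 4.1 follows from the next two lemmas.

**Lemma 4.1.** *For every $q\geq2$, if $X_q\ne\emptyset$, then $R_T^*=O(T^{1/q})$.*

As in `ControlBudget` [10], the policy steers the budget toward a moving target. Here the target builds and later dismantles buffers at $q$ different scales. The policy corrects a deviation only when it leaves a band, since corrections create noise of their own.

**Lemma 4.2.** *If $q\in\{2,3,4\}$ and $X_{q+1}=\emptyset$, then $R_T^*=\Omega(T^{1/q})$.*

The proof shows by induction that regret $o(\rho)$ allows only $o_P(\rho^i)$ uses of moves outside $X_{i+1}$. The hypothesis $q\le4$ is used once. It gives $\sqrt T\le\rho^2$, which makes the noise uniformly integrable at every level $i\ge2$. The rare large losses of Section 3 exploit the failure of this property.

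**Corollary 4.1.** *If the LP defining $\mathsf{OPT}(0)$ has a unique optimal solution, then either $R_T^*=\Theta(\sqrt T)$ or $R_T^*=O(T^\varepsilon)$ for every $\varepsilon>0$.*

*Proof.* Each nonempty $X_i$ with $i\ge2$ is the support of an optimal solution together with its slacks. So $X_3=\emptyset$ or $X_3=X_2$. In the second case $S_x\subseteq V_2$ for all $x\in X_2$, and induction gives $X_i=X_2$ for all $i\ge2$. Apply Lemmas 4.1 and 4.2. ∎

Thus every instance with an intermediate exponent must have ties in its LP, as ours do.

## 5 Conclusion

Without non-degeneracy, the regret exponents of the model of [10] are exactly $[0,\frac15]\cup\{\frac14,\frac13,\frac12\}$. Our results concern a fixed initial budget, and we do not know the corresponding set when the budget is proportional to $T$. We also leave open whether every instance in the $O(T^{1/5})$ class has a well-defined exponent, and on which instances a learning algorithm can match the rate of the best informed policy.

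## References

[1] M. Ajdarów. Efficient analysis of polynomial asymptotic estimates for VASS MDPs. arXiv:2503.05006, 2025. See also Polynomial VASS MDPs, arXiv:2611.04082, 2026.

[2] A. Badanidiyuru, R. Kleinberg, A. Slivkins. Bandits with knapsacks. *J. ACM*, 2018.

[3] M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco. Bandits with replenishable knapsacks: the best of both worlds. arXiv:2306.08470, 2023.

[4] O. Besbes, Y. Kanoria, A. Kumar. Dynamic resource allocation: algorithmic design principles and spectrum of achievable performances. *Operations Research*, 2024.

[5] P. Bumpensanti, H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 2020.

[6] Y. Chen, Y. Zhou, B. Mo, J. Ying, Y. Ruan, Z. Ye. Online linear programming with replenishment. arXiv:2601.14629, 2026.

[7] Z. Chen. Online resource allocation with an endogenous Markov state: fewer LP solves earn more. arXiv:2610.09577, 2026.

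[8] A. Flajolet, P. Jaillet. Logarithmic regret bounds for bandits with knapsacks. arXiv preprint, 2015.

[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.

[10] R. Kumar, R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. *NeurIPS*, 2022.

[11] X. Li, C. Sun, Y. Ye. The symmetry between arms and knapsacks: a primal-dual approach for bandits with knapsacks. *ICML*, 2021.

[12] S. R. S. Varadhan, R. J. Williams. Brownian motion in a wedge with oblique reflection. *Comm. Pure Appl. Math.*, 1985.

[13] J. Zhang. Online resource allocation with continuous random consumption: regret under degeneracy. arXiv:2607.02196, 2026.

[14] F. Zuleger. The polynomial complexity of vector addition systems with states. *FoSSaCS*, 2020.

## A Proofs for Section 2

### A.1 Proof of Lemma 2.1

A policy can imitate any policy designed for a smaller budget, so $U_b(T)\ge U_0(T)$. Conversely, starting from zero, pull null until every budget is at least $b$, and then imitate a policy for budget $b$. By Wald's identity the expected delay is at most $\sum_j(b+1)/\mu_{0,j}$. Each round of delay loses at most one unit of reward. Hence
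$$U_0(T)\le U_b(T)\le U_0(T)+C(b+1).\tag{4}$$
Duality gives $v\le\mathsf{OPT}(y)\le v+y\|\lambda\|_1$ for $y\ge0$. Together with (4), this proves the first claim.

For the second claim, run the episode and then imitate an optimal policy for zero budget and the remaining horizon. By (4), there is $T_0$ such that
$$\ell(t)\le Ct^\alpha+\mathbb E\,\ell(t-\tau)\quad\text{and}\quad \mathbb E\tau\ge ct\qquad\text{for all }t\ge T_0.$$
Let $K_T=\max_{1\le t\le T}\ell(t)/t^\alpha$. Jensen's inequality gives $K_T\le\max\{K_{T_0},\,C+(1-c)^\alpha K_T\}$, so $K_T$ is bounded. ∎

### A.2 Proof of Lemma 2.2

Let $G_t,Q_t$ denote the partial sums, which are predictable. Fix $\varepsilon>0$.

For part 1, let $\sigma$ be the first $t<T$ with $|Y_t|>\varepsilon w$ or $G_{t+1}>\varepsilon z$, and let $\sigma=T$ if there is none. Then $\Pr[\sigma<T]\to0$. Expanding the increments of $Y_t^2$ gives, for large $T$,
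$$\mathbb EQ_\sigma\le(\varepsilon w+C)^2+2\varepsilon^2wz\le4\varepsilon^2wz.$$
Thus $\Pr[Q>\varepsilon wz]\le4\varepsilon+o(1)$.

For part 2, define $\sigma$ using only the condition on $G$. The process $Y_{t\wedge\sigma}+\varepsilon z-G_{t\wedge\sigma}$ is a nonnegative supermartingale. It starts at $\varepsilon z$ and dominates $Y_{t\wedge\sigma}$. The maximal inequality gives $\Pr[\max_tY_t>\sqrt\varepsilon z]\le\sqrt\varepsilon+o(1)$. So part 1 applies with $w=z$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

We use the following observation several times. Suppose a budget starts at $2$ or more and changes only by fair $\pm1$ steps and by nonnegative increments. Some of the increments are *top-ups*, which add one unit when the budget is at most $1$. Let $M_t$ be the sum of the fair steps. Just after a top-up, the number of top-ups so far is at most $-M_t$. Doob's $L^2$ inequality gives
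$$\mathbb E[\#\text{top-ups}]\le2\sqrt{\mathbb E[\#\text{fair steps}]}.\tag{5}$$

**Phase 1.** We claim that $\mathbb E[N_{\rm left}+N_{\rm right}]=O(A^2)$. For $\kappa=2$ this follows from (5), since $\sqrt T=A^2$.

For $\kappa\le1$, put $D=B_{t,5}-B_{t,6}$. When left or right is pulled, the depots total at least $2W+2$ and one of them equals $1$. So $|D|\ge2W$, and the pull lowers $D^2$ by $4|D|-4\ge4W$. Work raises $D^2$ by $4$ in expectation, and the other arms preserve it. Since $D$ starts at zero, $\mathbb E[N_{\rm left}+N_{\rm right}]\le T/W=A^2$.

Applying (5) to the fuel shows that make, or its substitute, is pulled $O(A)$ times in expectation. The rules keep every budget at least $1$, except for the catalyst in the direct version.

In the bare version, $\mathbb EN_0=O(A)=O(\rho)$. In the direct version, (5) applied to the catalyst gives $\mathbb EN_0=O(\sqrt A)=O(\rho)$. In both, the waste grows by exactly $N_0$, so (2) finishes the proof. It remains to treat the main version.

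**Phase 2.** No null pull is forced in this phase. Let $s_0$ be the initial value of $s$. It equals $2\lceil\rho\rceil$ plus the number of pulls of make in phase 1, so $\mathbb Es_0=O(A)$. We show that, conditionally on phase 1,
$$\mathbb E\sqrt{a_*}\le Cs_0^\gamma L^{1/2-\gamma}.\tag{6}$$
If $s_0>L$, this holds because $a_*\le s_0$ and $\gamma>\frac12$.

Otherwise $s\le L$ throughout the phase, since make is pulled only when $s=a<L$. By (3), $a\,g(s)$ is a martingale with initial value at most $s_0g(s_0)$. Therefore
$$\Pr[a_*=L]\le\frac{s_0g(s_0)}{Lg(L)}\le C(s_0/L)^\gamma.$$
Let $\sigma$ be the length of the phase. Each pull raises $a^2$ by at least $1-\gamma$ in expectation, and $a^2\le L\,a\,g(s)/g(L)$. Hence
$$(1-\gamma)\,\mathbb E\sigma\le\mathbb Ea_*^2\le CL^2(s_0/L)^\gamma.$$
By Markov's inequality, the phase reaches its time limit with probability at most $C(s_0/L)^\gamma$. So $\Pr[a_*>0]\le C(s_0/L)^\gamma$. Since $a_*\le L$, this proves (6).

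Averaging (6) and using Jensen's inequality gives $\mathbb E\sqrt{a_*}=O(A^\gamma L^{1/2-\gamma})=O(\rho)$.

**Phase 3.** Only the catalyst can force a null pull. Applying (5) conditionally on $a_*$ gives $\mathbb EN_0\le2\,\mathbb E\sqrt{a_*}=O(\rho)$. The final waste is $1+N_0$, so the loss is $O(\rho)$ by (2).

This phase takes at most $2a_*\le4\lceil\rho\rceil+T/2$ rounds. The whole episode therefore fits in $T$ rounds when $T$ is large. ∎

### B.2 Proof of Lemma 3.2

Write $a_t=B_{t,1}$.

**Step 1: the cost of burning.** Fix an integer $i\ge1$, let $\chi=i^{-1/2}$, and put
$$\Psi_t=e^{-\chi B_{t,3}}(\cosh\chi)^{-N_{\rm burn}(t)}\in[0,1].$$
Burn preserves $\Psi$ in expectation, null lowers it by at most $\chi$, and the other arms leave it unchanged. Thus $\mathbb E[1-\Psi_T]\le\chi\Lambda$. If $N_{\rm burn}\ge i$, then $\Psi_T\le(1+\frac1{2i})^{-i}\le\frac23$. Consequently
$$\Pr[N_{\rm burn}\ge i]\le3\Lambda/\sqrt i,\qquad\mathbb E\min\{N_{\rm burn},L\}\le6\Lambda\sqrt L.\tag{7}$$

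**Step 2: the waste at a stopping time.** We show that every stopping time $\sigma\le T$ with $a_\sigma\le L$ satisfies
$$\mathbb Ea_\sigma\le28\Lambda\sqrt L.\tag{8}$$
Let $Y_t=a_t+N_{\rm burn}(t)$. Swap changes $Y$ by a fair sign and is available only when $Y\ge1$. No other arm lowers $Y$.

The function $\phi(y)=\sin(\min\{y/L,\pi/2\})$ is nondecreasing on $[0,\infty)$. For $y\ge1$ it satisfies
$$\tfrac12\big(\phi(y+1)+\phi(y-1)\big)\ge\cos(1/L)\,\phi(y).$$
For $y\le\pi L/2$, this follows from $\phi(y\pm1)\ge\sin((y\pm1)/L)$ and the addition formula. For larger $y$, both values $\phi(y\pm1)$ are at least $\cos(1/L)$.

Hence $\phi(Y_t)/\cos^t(1/L)$ is a submartingale. Since $\cos^T(1/L)\ge(1-\frac1{2L^2})^T\ge\frac12$, we obtain
$$\frac{\mathbb Ea_\sigma}{2L}\le\mathbb E\phi(Y_\sigma)\le2\,\mathbb E\phi(Y_T)\le\frac2L\,\mathbb E\big[a_T+\min\{N_{\rm burn},L\}\big].$$
Now (7) gives (8).

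**Step 3: the shifted potential.** Define
$$s_t=n+a_t+B_{t,2}+N_{\rm burn}(t)=n+N_{\rm make}(t)+2N_0(t),\qquad\Phi_t=a_t\,g(s_t).$$
Note that $s_t-a_t\ge n$. Let $\sigma$ be the first time at which $s_t\ge L$, or $T$ if there is none. The arms affect $\Phi$ as follows.

- Work, left, right and swap preserve it in expectation.
- Null does not lower it. Indeed, $\gamma>\frac12$ gives $(s+1-\gamma)(s+2-\gamma)\le(s+1)^2$, so $g(s+2)/g(s)\ge s/(s+1)\ge a/(a+1)$.
- The $i$th burn lowers it by $g(s)\le g(i)$. At most $L$ burns occur by time $\sigma$.
- By (3), make raises it in expectation. The increase is at least $\frac{1-\gamma}4g(4n)$ when $s<4n$.

On the event $E=\{N_{\rm make}\ge n,\ N_0\le n\}$, the first $n$ pulls of make all start from $s<4n\le L$. They therefore occur by time $\sigma$. Summing the expected increments from $\Phi_0=0$ gives
$$\frac{1-\gamma}4\,n\,g(4n)\Pr[E]\le\mathbb E\Phi_\sigma+\sum_{i=1}^Lg(i)\Pr[N_{\rm burn}\ge i].$$

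By (7) and $\gamma>\frac12$, the sum is $O(\Lambda L^{\gamma-1/2})$. We also have $a_\sigma\le s_\sigma-n\le L$ and $\Phi_\sigma\le a_T+g(L)a_\sigma$. So (8) gives $\mathbb E\Phi_\sigma=O(\Lambda L^{\gamma-1/2})$, and therefore $\Pr[E]\le C\Lambda L^{\gamma-1/2}n^{-\gamma}$. Adding $\Pr[N_0>n]\le\Lambda/n$ completes the proof. ∎

### B.3 Proof of Lemma 3.3

Suppose $\ell(T)=o(\rho)$ along some sequence of horizons, and take optimal policies from zero budget. By (2), $\mathbb E[N_0+B_{T,1}]=o(\rho)$. In particular $N_0=o_P(\rho)$.

The catalyst is nonnegative and has $G=N_0$. Lemma 2.2(2) gives $N_{\rm burn}=o_P(\rho^2)$.

Next, $N_{\rm make}=o_P(A)$. In the bare version this is trivial. In the direct version it follows from the same application to the catalyst, since $A=\rho^2$. In the main version, Lemma 3.2 with $n=\lceil\varepsilon A\rceil$ gives $\Pr[N_{\rm make}\ge\varepsilon A]\le C\varepsilon^{-\gamma}\Lambda/\rho\to0$.

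Scrap and fuel both have $G\le N_0+N_{\rm make}=o_P(A)$. By Lemma 2.2(2), each of $N_{\rm swap}$, $N_{\rm left}$ and $N_{\rm right}$ is $o_P(A^2)$.

Finally, the depot total never exceeds
$$2N_0+2I\,N_{\rm make}+(1-J)(N_{\rm left}+N_{\rm right})=o_P(W).$$
The left depot has $G=o_P(A^2)$. Lemma 2.2(1) gives $N_{\rm work}=o_P(WA^2)=o_P(T)$.

Every arm is thus pulled $o_P(T)$ times, although the counts sum to $T$. This is a contradiction. ∎

## C Proofs for Section 4

We use two facts about cores.

**(F1)** If $X_i\ne\emptyset$, some distribution with full support on $X_i$ has mean drift zero. For $i\geq2$, add the solutions that define the core and normalize. For $i=1$, note that the null arm and the discards positively span $\mathbb R^m$. Perturbing this distribution shows that every sufficiently short vector of $V_i$ is the mean drift of a distribution on $X_i$. Also, $X_i$ contains an arm, since discards alone cannot have mean drift zero.

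**(F2)** For every set $Z$ of moves, there is a vector $y^*$ with $y^*\cdot\mu_x\ge0$ on $Z$ and $y^*\cdot\mu_x>0$ on $Z\setminus\operatorname{core}(Z)$. Indeed, for $x\in Z\setminus\operatorname{core}(Z)$, the vector $-\mu_x$ is outside the cone generated by the mean drifts of $Z$. Apply Farkas' lemma to each such $x$ and add the resulting vectors.

### C.1 Proof of Lemma 4.1

Put $\rho=\lfloor T^{1/q}\rfloor$ and $n=\rho^q$. We construct an episode as in Lemma 2.1.

**Coordinates.** Any two chains of subspaces have a common adapted basis. So choose a basis $f_1,\dots,f_m$ such that each $V_i$ and each $H_i$, for $i\le q$, is spanned by a subset of it. Let $u_1,\dots,u_m$ be the dual basis, and define
$$z_l=\max\{i\le q:f_l\in V_i\},\qquad w_l=\max\{i\le q:f_l\in H_i\}.$$
Since $V_1=H_1=\mathbb R^m$ and $H_i\subseteq V_i$, we have $1\le w_l\le z_l$. Moreover,
$$\text{if }z_l+w_l<i\le q,\text{ then every move in }X_i\text{ has drift orthogonal to }u_l\text{ almost surely.}\tag{9}$$
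Indeed, such a move has $\mu_x\in V_{z_l+1}$ and $S_x\subseteq V_{z_l+1}+H_{w_l+1}$, and $u_l$ annihilates both spaces.

Choose $h_i\in V_i\cap\mathbb R_+^m$ with maximal support. Every vector of $H_i$ is supported inside the support of $h_i$.

Put $\nu=1+q+m$, and choose $\eta>0$ so small that the distributions below exist by (F1). Then choose constants $0<\varepsilon\le\eta/2$ and $K$ such that, coordinatewise,
$$\varepsilon\sum_{l:\,w_l=i}|f_l|\le\eta h_i\quad(i\le q),\qquad K\mathbf 1\ge\mathbf 1+2\sum_l|f_l|.\tag{10}$$

**The episode.** Start with budget $K\rho$ and perform $n$ *steps*. A step makes at most one move, and it uses a round only if that move is an arm. Let $\hat B_t$ be the budget after step $t$, minus everything discarded so far. Define
$$\theta_i(t)=\min\{t,n-t,\rho^i\},\qquad \bar B_t=K\rho\mathbf 1+\eta\sum_{i\le q}\theta_i(t)h_i,$$
$$D_l(t)=u_l\cdot(\hat B_t-\bar B_t),\qquad\beta_l(t)=\rho+\varepsilon\theta_{w_l}(t).$$
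Step $t$ performs one of the following $\nu$ tasks, chosen uniformly at random.

- *Run.* Sample a move from the zero-mean distribution with full support on $X_q$.
- *Buffer $i$*, for $i\le q$. If $\theta_i(t)\ne\theta_i(t-1)$, sample from $X_i$ with mean drift $\nu\eta(\theta_i(t)-\theta_i(t-1))h_i$.
- *Correct $l$*, for $l\le m$. If $|D_l(t-1)|>\beta_l(t-1)$, sample from $X_{z_l}$ with mean drift $-\nu\eta\operatorname{sign}(D_l(t-1))f_l$.

The episode stops early if a coordinate of $\hat B$ falls below $1$. Until then all pulls are legal, because the true budget is at least $\hat B$.

For the analysis, continue the process for all $n$ steps and ignore legality. The increments of $D_l$ are bounded. Given the first $t-1$ steps, the next increment has mean
$$-\eta\operatorname{sign}(D_l(t-1))\,\mathbb 1\big[|D_l(t-1)|>\beta_l(t-1)\big].\tag{11}$$

**Early stopping is unlikely.** Suppose $D_l(t)>\beta_l(t)+\rho$. Let $s$ be the first time of the current excursion above $\beta_l$, so that $D_l(s)\le\beta_l(s)+C$. By (11) and $\varepsilon\le\eta/2$, the martingale part of $D_l$ gains at least $\rho-C+\eta(t-s)/2$ between $s$ and $t$. For fixed $s$ and $t$, the Azuma–Hoeffding inequality bounds the probability of such a gain by $e^{-c\rho}$. Negative excursions are symmetric.

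So, with probability at least $1-2mn^2e^{-c\rho}$,
$$|D_l(t)|\le2\rho+\varepsilon\theta_{w_l}(t)\quad\text{for all }l,t.$$
Call this the *clean event*. Since $\hat B_t=\bar B_t+\sum_lD_l(t)f_l$, on this event (10) gives $\hat B_t\ge\mathbf 1$ for all $t$. On this event we also have $\hat B_n=O(\rho)$.

**The number of corrections.** Let $P_l$ be the expected number of steps $t$ with $|D_l(t-1)|>\beta_l(t-1)$. We show that $P_l=O(\rho^{z_l})$.

Consider $\psi(D,\beta)=\sqrt{D^2+\beta^2}$. It is $1$-Lipschitz in $\beta$, and its second derivative in $D$ is at most $1/\beta$. When $|D|>\beta$, its derivative in $D$ has the sign of $D$ and magnitude at least $1/\sqrt2$. The process $\psi(D_l(t),\beta_l(t))$ starts at $\rho$ and ends at $\rho$ or more. Taylor's theorem and (11) give
$$\frac\eta{\sqrt2}P_l\le2\varepsilon\rho^{w_l}+\sum_{t=1}^n\frac{\mathbb E[(D_l(t)-D_l(t-1))^2]}{2\beta_l(t-1)}.$$
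The terms with $\theta_{w_l}(t-1)<\rho^{w_l}$ contribute $O(\log n)$ by comparison with a harmonic sum. In all other terms, $\beta_l(t-1)\ge\varepsilon\rho^{w_l}$.

We now count the steps in which $D_l$ can change. Since $u_l\cdot h_i=0$ for $i>w_l$, the target $u_l\cdot\bar B_t$ changes in $O(\rho^{w_l})$ steps. By (9), $u_l\cdot\hat B_t$ changes only when a task samples from some $X_i$ with $i\le z_l+w_l$. The run and buffer tasks sample from $X_i$ in $O(\rho^i)$ steps. Therefore
$$P_l\le C\rho^{z_l}+C\rho^{-w_l}\sum_{j:\,z_j\le z_l+w_l}P_j.$$
Writing $p_l=P_l/\rho^{z_l}$, we get
$$p_l\le C\Big(1+\sum_{j:\,z_j>z_l}p_j+\frac1\rho\sum_jp_j\Big).$$
Descending induction on $z_l$ gives $p_l\le C'(1+\rho^{-1}\sum_jp_j)$. Summing over $l$ shows that $\sum_jp_j=O(1)$ for large $\rho$.

**Loss and length.** The complement of the clean event contributes $o(1)$ to (1). On the clean event, the true final budget is $\hat B_n$ plus the discards. The loss is therefore at most $O(\rho)$ plus the expected sum of $\Delta_x$ over all moves made.

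Moves with $\Delta_x>0$ lie outside $X_2$. They occur only in buffer task $1$ and in corrections with $z_l=1$, hence $O(\rho)$ times in expectation. So the loss is $O(\rho)$.

In each step the run task pulls an arm with probability bounded below, so $\mathbb E\tau=\Omega(n)=\Omega(T)$. Lemma 2.1 completes the proof. ∎

### C.2 Proof of Lemma 4.2

Put $\rho=T^{1/q}$. Suppose $\ell(T)=o(\rho)$ along some sequence of horizons, and take policies from zero budget with loss $o(\rho)$ over the full horizon.

Treat the final budget as discarded, by setting $N_{\partial_j}=B_{T,j}$. The process $M_t=B_t-\sum_{\text{arms }x}N_x(t)\mu_x$ is a martingale with bounded increments. With sums over all moves, its definition and (1) give
$$\sum_xN_x\mu_x=-M_T,\qquad\sum_x\Delta_x\,\mathbb EN_x=o(\rho).\tag{12}$$

We prove the following statements by induction on $i=1,\dots,q$.

- $(\mathrm a_i)$ $N_x=o_P(\rho^i)$ for every move $x\notin X_{i+1}$.
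- $(\mathrm b_i)$ $\max_t\operatorname{dist}(B_t,H_{i+1})=o_P(\rho^i)$.

Since $X_{q+1}=\emptyset$, statement $(\mathrm a_q)$ says that every arm is pulled $o_P(T)$ times. This is the desired contradiction.

**Step 1: $N_x=o_P(\rho^i)$ for every $x\notin Z_i$.** For $i=1$, (12) gives the stronger bound $\mathbb EN_x=o(\rho)$.

Let $i\ge2$. Moves outside $X_i$ are covered by $(\mathrm a_{i-1})$. For $x\in X_i\setminus Z_i$, there are $z\ge w\ge1$ with $z+w=i$ and a vector $u\perp V_{z+1}+H_{w+1}$ that is not orthogonal to $S_x$. In particular, $x$ is an arm.

The process $Y_t=u\cdot B_t$ has $G=o_P(\rho^z)$ by $(\mathrm a_z)$, and $\max_t|Y_t|=o_P(\rho^w)$ by $(\mathrm b_w)$. Each pull of $x$ adds a positive constant to $Q$. Lemma 2.2(1) gives $N_x=o_P(\rho^i)$.

**Step 2: if $y\cdot\mu_x\ge0$ for all $x\in Z_i$, then $\mathbb E|y\cdot M_T|=o(\rho^i)$.** By (12),
$$(y\cdot M_T)^+\le C\sum_{x\notin Z_i}N_x.$$
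For $i=1$, the right side has expectation $o(\rho)$.

For $i\ge2$, Step 1 shows that $(y\cdot M_T)^+/\rho^i\to0$ in probability. Its second moment is $O(T/\rho^{2i})$, which is bounded because $q\le4\le2i$. So its expectation also tends to zero.

In both cases the claim follows, because $y\cdot M_T$ has mean zero and hence $\mathbb E|y\cdot M_T|=2\,\mathbb E(y\cdot M_T)^+$.

**Step 3: proof of $(\mathrm a_i)$.** Take $y^*$ from (F2) for $Z_i$. By (12) and Steps 1 and 2,
$$\sum_{x\in Z_i}N_x\,y^*\cdot\mu_x=o_P(\rho^i).$$
All terms are nonnegative, and $y^*\cdot\mu_x>0$ on $Z_i\setminus X_{i+1}$. Together with Step 1, this proves $(\mathrm a_i)$.

**Step 4: proof of $(\mathrm b_i)$.** Let $u\perp V_{i+1}$. For a large constant $K$, both $y^*$ and $u+Ky^*$ satisfy the hypothesis of Step 2. Hence $\mathbb E|u\cdot M_T|=o(\rho^i)$, and Doob's maximal inequality gives $\max_t|u\cdot M_t|=o_P(\rho^i)$.

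Only arms outside $X_{i+1}$ contribute to $u\cdot(B_t-M_t)$. So $(\mathrm a_i)$ yields $\max_t|u\cdot B_t|=o_P(\rho^i)$. Letting $u$ range over a basis of $V_{i+1}^\perp$ gives
$$\max_t\operatorname{dist}(B_t,V_{i+1})=o_P(\rho^i).$$

Hoffman's error bound [9] implies that for every subspace $V$ there is a constant $C$ with
$$\operatorname{dist}(b,V\cap\mathbb R_+^m)\le C\operatorname{dist}(b,V)\qquad\text{for all }b\in\mathbb R_+^m.$$
Since $B_t\ge0$ and $V_{i+1}\cap\mathbb R^m_+\subseteq H_{i+1}$, statement $(\mathrm b_i)$ follows.

This completes the induction. Hence $\ell(T)=\Omega(\rho)$, and Lemma 2.1 gives $R_T^*=\Omega(T^{1/q})$. ∎
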